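# Universality of the LASSO in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y=Ax_0+w$, where $A\in\mathbb R^{m\times n}$ has independent and identically distributed centered entries of variance $1/m$ and $w$ is Gaussian noise. Let $\hat x(A)$ solve the LASSO problem

$$\mathrm{OPT}(A)=\min_{x\in\mathbb R^n}\frac1n\Big\{\frac12\|y-Ax\|_2^2+\lambda\|x\|_1\Big\}.$$

We take $\lambda>0$ fixed, $m/n\to\delta\in(0,\infty)$, and signals with a limiting empirical distribution of finite variance. If $\sqrt mA_{ij}$ has a bounded moment of some order $p>4$, we prove that the law of $(\hat x(A),\mathrm{OPT}(A))$ is within $o(1)$ in total variation of its law under a Gaussian matrix. The entries may be discrete or skewed. We deduce a joint central limit theorem for the cost, the squared error and the number of selected variables. Its centering and variance are explicit and do not depend on the law of the entries.

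## 1 Statement of the Results

We observe $y=Ax_0+w$ and estimate $x_0$ by a (measurably chosen) minimizer $\hat x(A)$ of

$$\mathrm{OPT}(A)=\min_{x\in\mathbb R^n}\frac1n\Big\{\frac12\|y-Ax\|_2^2+\lambda\|x\|_1\Big\}.\tag{1}$$

Let $G$ be the matrix of the same size with independent $\mathsf N(0,1/m)$ entries. Universality theorems for the LASSO usually say that certain averages have the same limit under $A$ and under $G$. Our main result says that asymptotically no statistic of the solution can tell the two matrices apart.

**Theorem 1.** *Fix $\lambda,\sigma>0$, and suppose the following.*

- *$m/n\to\delta\in(0,\infty)$. The vector $x_0$ is deterministic, and its empirical distribution converges weakly to the law of a random variable $X_0$ with $\mathbb EX_0^2<\infty$.*
- *$w\sim\mathsf N(0,\sigma^2I_m)$ is independent of $A$.*
- *The entries of $A$ are i.i.d. with mean $0$ and variance $1/m$. Their law may depend on $n$, and satisfies one of the following, with constants independent of $n$:*

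  *(A1) $\mathbb E|\sqrt mA_{ij}|^p\le C$ for some $p>4$;*

  *(A2) $|A_{ij}|\le n^{-c}$, $|\mathbb EA_{ij}^3|\le Cn^{-3/2}$ and $\mathbb EA_{ij}^4\le n^{-3/2-c}$ for some $c>0$.*

*Then the minimizer in (1) is unique with probability tending to 1, and*

$$d_{\rm TV}\Big(\mathrm{Law}\big(\hat x(A),\mathrm{OPT}(A)\big),\ \mathrm{Law}\big(\hat x(G),\mathrm{OPT}(G)\big)\Big)\to0.$$

Equivalently, the two problems can be coupled so that, with probability tending to 1, their solutions agree in all $n$ coordinates. Condition (A2) covers sparse random sign matrices with an average of $n^{1/2+\epsilon}$ nonzero entries per column.

Call $\psi(x_0,x)=\psi_0(x_0,x)+\psi_1(x_0,x)\mathbb I(x\ne0)$ a *test function* if the absolute values and local Lipschitz constants of $\psi_0,\psi_1$ are at most $C(1+|x-x_0|)^C$.

**Theorem 2.** *In the setting of Theorem 1, let $\psi$ be a test function, let $\beta\in\mathbb R$, and set*

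$$\hat T_n=\frac1n\sum_{j=1}^n\psi(x_{0j},\hat x_j)+\frac\beta n\|y-A\hat x\|_2^2.$$

*Then $\sqrt n(\hat T_n-T_n^*)\Rightarrow\mathsf N(0,\mathsf v)$, with $T_n^*$ and $\mathsf v$ given in Section 1.2.*

These statistics form a linear space. Hence $\mathrm{OPT}(A)$, $\|\hat x-x_0\|_2^2/n$ and $\|\hat x\|_0/n$ are jointly asymptotically normal, with no correction from the third or fourth cumulant of the entries.

Our starting point is the note of Nguyen [Ngu17]. Building on [KM11, MN17], it shows that $\mathrm{OPT}(A)$ and $\mathrm{OPT}(G)$ have the same limit in probability under (A1), for $\delta\neq1$. The closest later work is that of Han and Shen [HS23], who prove universality of the first-order behavior of the LASSO estimator, its residual and its sparsity. See also [BLM15, PH17, MP26], and [BM12, MM21] for Gaussian matrices. Several of these works allow more general noise than we do, but they do not identify fluctuations of order $n^{-1/2}$. A central limit theorem for the risk is known for minimum-norm least squares [LXW21], which has a closed form. We know of no earlier one for the LASSO with a non-Gaussian matrix in this regime.

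Section 2 treats the Gaussian case. Section 3 shows that the law of the solution depends smoothly on each entry of $A$, up to negligible errors, although the solution itself does not. Section 4 completes the proofs.

### 1.1 Notations

We write $A_S$ for the submatrix with columns in $S$, and $\bar S=[n]\setminus S$. The densities of $\mathsf N(0,1)$, $\mathsf N(0,s^2)$ and $\mathsf N(0,I_n)$ are $\varphi$, $\varphi_s$ and $\varphi^{\otimes n}$. The characteristic function of a law $\mu$ is $\hat\mu$. Soft thresholding is $\eta(x;\theta)=\mathrm{sign}(x)(|x|-\theta)_+$.

The notation $\tilde O(a_n)$ means $O(a_n(\log n)^C)$ for some constant $C$. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$.

### 1.2 Formulas for the Centering and the Variance

Let $Z\sim\mathsf N(0,1)$ be independent of $X_0$. For $\rho,\tau>0$, put $\alpha=\lambda/\rho$, $b=\rho/\tau$, and

$$\hat X=\eta(X_0+\tau Z;\alpha\tau),\qquad\Delta=\hat X-X_0,\qquad U=\rho Z-b\Delta,\qquad\chi=\mathbb I(\hat X\ne0).$$

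Note that $|\Delta|\le\tau(|Z|+\alpha)$. Define

$$H_1=\tau^2-\sigma^2-\frac{\mathbb E\Delta^2}\delta,\qquad H_2=b-1+\frac{\mathbb E\chi}\delta,\qquad T=\mathbb E\psi(X_0,\hat X)+\beta\delta\rho^2.$$

The state evolution equations $H_1=H_2=0$ have a unique solution $(\rho_*,\tau_*)$ [BM12, MM21]. Replacing $\delta$ by $m/n$, and the law of $X_0$ by the empirical distribution of $x_0$, defines $H_{1,n},H_{2,n},T_n$ and $(\rho_n,\tau_n)$. The centering in Theorem 2 is $T_n^*=T_n(\rho_n,\tau_n)$.

The remaining quantities in this subsection are evaluated at $(\rho_*,\tau_*)$. Define $\gamma_1,\gamma_2$ by $\nabla T=\gamma_1\nabla H_1+\gamma_2\nabla H_2$; we check in Section 2 that these two gradients are independent. Set

$$\tilde\psi=\psi(X_0,\hat X)+\frac{\gamma_1\Delta^2-\gamma_2\chi}\delta,\qquad\kappa=\frac{Z\Delta}\tau-\chi.$$

The variance is

$$\mathsf v=\mathbb E\,\mathrm{Var}(\tilde\psi\mid X_0)+\frac{\gamma_2^2b}\delta-\frac1{2\delta}\big(\mathbb E[\tilde\psi\kappa]+\gamma_2b\big)^2.\tag{2}$$

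Up to a deterministic shift, the cost is the case $\psi=\lambda(|x|-|x_0|)$, $\beta=1/2$. Then (2) becomes

$$\mathsf v_{\rm OPT}=\mathbb E\,\mathrm{Var}(\mathsf M\mid X_0)+\delta\rho^2\Big(\sigma^2-\frac{\tau^2}2\Big),\qquad\mathsf M=\frac b2\Delta^2-\rho Z\Delta+\lambda(|\hat X|-|X_0|).\tag{3}$$

## 2 The Gaussian Case

For later use we allow a very small linear term:

$$\min_x\ \frac12\|y-Ax\|_2^2+\lambda\|x\|_1-\langle h,x\rangle,\qquad\|h\|_\infty\le n^{-10}.\tag{4}$$

To a vector $x$ with support $S$ we associate

$$z=x-x_0,\qquad r=w-Az,\qquad u=A^Tr+h.$$

Then $x$ is a minimizer if and only if $u\in\lambda\partial\|x\|_1$. A minimizer is *nondegenerate* if $|u_j|<\lambda$ off $S$ and $A_S$ has independent columns. In that case it is the only minimizer.

At the minimizer, let

$$\hat\rho=\|r\|_2/\sqrt m,\qquad\hat\tau^2=\sigma^2+\|z\|_2^2/m,\qquad\hat g=z/\hat\tau+u/\hat\rho.$$

One recovers the minimizer from $(g,\rho)=(\hat g,\hat\rho)$ by solving

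$$z_j=\eta(x_{0j}+\tau g_j;\alpha\tau)-x_{0j},\qquad u=\rho g-bz,\qquad\tau^2=\sigma^2+\|z\|_2^2/m,\tag{5}$$

where again $\alpha=\lambda/\rho$ and $b=\rho/\tau$. Indeed, $z_j/\tau$ is the point of $[g_j-\alpha,g_j+\alpha]$ nearest to $-x_{0j}/\tau$, so $|z_j|/\tau$ is non-increasing in $\tau$. Dividing the last equation by $\tau^2$ shows that (5) has at most one solution. When it has one, put

$$\nu=1-\frac{|S|}m,\qquad e=\frac{\langle g,z\rangle}{m\tau},\qquad\zeta=\frac{\|z_S\|_2^2}{m\tau^2},\qquad\xi=\frac{\langle u_S,z_S\rangle}{m\rho\tau}.$$

**Proposition 3.** *Let $A=G$ and let $h$ be deterministic. On the event that (4) has a nondegenerate minimizer with $|S|<m$, the pair $(\hat g,\hat\rho)$ has density $\varphi^{\otimes n}(g)L_n(g,\rho)$, where*

$$L_n=(1+o(1))\sqrt{\frac m\pi}\,\frac{\tau D}{\rho\sigma\sqrt\nu}\exp\Big\{-m\Big[b-\nu-\nu\log\frac b\nu+\frac{\tau^2}{2\sigma^2}(b-1+e)^2\Big]\Big\}$$

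*and $D=\nu+\alpha^2(1-\nu)+\xi^2/(1-\zeta)$. The error is uniform over solutions of (5) with $\|g\|_\infty\le\log n$ and with $\rho,\tau,\nu$ in a compact subset of $(0,\infty)$.*

*Proof.* Fix $S$ with $|S|=k<m$, and fix the signs on $S$. For a fixed $x$ with this signed support, $r\sim\mathsf N(0,\tau^2I_m)$. Given $r$, the rows of $G$ are independent with laws

$$\mathsf N\Big(-\frac{r_iz}{m\tau^2},\frac\Sigma m\Big),\qquad\Sigma=I-\frac{zz^T}{m\tau^2}.$$

Hence $G^Tr\sim\mathsf N(-b^2z,\rho^2\Sigma)$ given $r$. Moreover $G^TG=G^Trr^TG/\|r\|_2^2+W$, where $W$ is an independent Wishart matrix with $m-1$ degrees of freedom and scale $\Sigma/m$.

The map $x_S\mapsto G_S^Tr$ is affine, with absolute determinant $\det(G_S^TG_S)>0$. By the Kac–Rice formula, the density of $(x_S,u_{\bar S},\hat\rho)$ is the product of the three factors below. (Here the formula follows by inserting an approximate identity in $G_S^Tr$, since the factors are continuous.) We compute them with $h=0$, which changes their product by a factor $1+o(1)$.

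The first is the density of $\|r\|_2/\sqrt m$. By Stirling's formula it is

$$(1+o(1))\sqrt{m/\pi}\;\rho^{-1}\exp\{m[\log b+(1-b^2)/2]\}.$$

The second is the conditional density of $G^Tr$ at $u$. We have $(u+b^2z)/\rho=g-(1-b)z/\tau$, $\det\Sigma=\sigma^2/\tau^2$ and $\Sigma^{-1}=I+zz^T/(m\sigma^2)$. So this factor is

$$\varphi^{\otimes n}(g)\,\rho^{-n}\,\frac\tau\sigma\exp\Big\{m\Big[\frac{(1-b)^2}2-\frac{\tau^2}{2\sigma^2}(b-1+e)^2\Big]\Big\}.$$

The third is the conditional mean of $\det(G_S^TG_S)$. A $k\times k$ Wishart matrix with $N$ degrees of freedom and scale $\Gamma$ has mean determinant $\frac{N!}{(N-k)!}\det\Gamma$ and mean adjugate $\frac{N!}{(N-k+1)!}\operatorname{adj}\Gamma$. So this factor is

$$\frac{m!}{(m-k)!\,m^k}(1-\zeta)D=(1+o(1))\,\nu^{-1/2}\exp\{m[\nu-1-\nu\log\nu]\}\,(1-\zeta)D.$$

Finally, at fixed $\rho$ we have $dx_S\,du_{\bar S}=\rho^nb^{-k}(1-\zeta)^{-1}dg$. Multiplying gives the claim. □

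**Proposition 4.** *Let $A=G$ and let $h$ be deterministic. With probability tending to 1, (4) has a nondegenerate minimizer and $\|\hat g\|_\infty\le2\sqrt{\log n}$. The conclusion of Theorem 2 holds for this minimizer. It also holds if $\psi$ depends on $u_j$ as a third argument, with the same bounds and with $U$ as the third argument in Section 1.2.*

*Proof.* *Step 1: the state evolution equations.* Given $X_0$, the pair $(\Delta,U)$ has law $\varphi(z/\tau+u/\rho)(dz/\tau+du/\rho)$ on the curve $u\in\lambda\partial|X_0+z|$. Thus $H_{1,n},H_{2,n},T_n$ are smooth, and they converge locally uniformly together with their derivatives.

Let $\zeta_*=\mathbb E[\Delta^2\chi]/(\delta\tau^2)<1$ and $\xi_*=\mathbb E[U\Delta\chi]/(\delta\rho\tau)$. We use the identities

$$\tau\partial_\tau\Delta=\Delta\chi,\quad\rho\partial_\rho\Delta=U\chi/b,\quad\tau\partial_\tau\mathbb E\chi=\mathbb E[(Z\Delta/\tau-1)\chi],\quad\rho\partial_\rho\mathbb E\chi=\mathbb E[ZU\chi]/\rho.$$

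At $(\rho_*,\tau_*)$ they give

$$\begin{aligned}\tau\partial_\tau H_1&=2\tau^2(1-\zeta_*),&\rho\partial_\rho H_1&=-2\tau^2\xi_*,\\ \tau\partial_\tau H_2&=\xi_*+\zeta_*-1,&\rho\partial_\rho H_2&=b+\xi_*+\alpha^2(1-b).\end{aligned}\tag{6}$$

Along the curve $H_1=0$, therefore,

$$\rho\,\frac{dH_2}{d\rho}=D_*:=b+\alpha^2(1-b)+\frac{\xi_*^2}{1-\zeta_*}>0.\tag{7}$$

In particular $\nabla H_1,\nabla H_2$ are independent, and $(\rho_n,\tau_n)\to(\rho_*,\tau_*)$.

*Step 2: independent coordinates.* Let $g\sim\mathsf N(0,I_n)$ and $\rho=\rho_n(1+t/\sqrt m)$, with $t$ fixed. For $f=\psi,\Delta^2,\chi,\kappa$, consider the centered sums $n^{-1/2}\sum_j(f-\mathbb Ef)(x_{0j},g_j;\rho,\tau)$. Each $f$ is built from functions that are locally Lipschitz in $(\rho,\tau)$ and from indicators of intervals in $g_j$. So the bracketing central limit theorem [vdVW96, Theorem 2.11.9] applies. Whenever $(\rho,\tau)\to(\rho_*,\tau_*)$ in probability, the sums converge jointly to centered Gaussians $\mathbb Gf$ with covariances $\mathbb E\,\mathrm{Cov}(f,f'\mid X_0)$.

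By monotonicity and $\partial_\tau H_1>0$, with probability tending to 1 the system (5) has a solution $\tau=\tau_n+O_{\mathbb P}(n^{-1/2})$. Linearizing and using (7), we obtain jointly

$$\sqrt m(b-\nu)\Rightarrow Y,\qquad\sqrt m(\nu-1+e)\Rightarrow V:=\mathbb G\kappa/\sqrt\delta.$$

Here $Y-D_*t$ is a fixed linear combination of $\mathbb G\Delta^2$ and $\mathbb G\chi$. The second limit has no drift, because $\mathbb E[\kappa\mid X_0]=0$ for all $(\rho,\tau)$.

Also $\sqrt nH_{1,n}\Rightarrow\mathbb G\Delta^2/\delta$ and $\sqrt nH_{2,n}\Rightarrow Y/\sqrt\delta-\mathbb G\chi/\delta$. Hence the statistic computed from (5) satisfies

$$\sqrt n(\hat T_n-T_n^*)\Rightarrow\mathbb G\tilde\psi+\gamma_2Y/\sqrt\delta.\tag{8}$$

*Step 3: change of measure.* From now on the parameters take their limiting values. Put $s=\sigma/\tau$. By Proposition 3, the weight $\rho_nL_n/\sqrt m$ converges jointly with the above to a weight $\Lambda$ satisfying

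$$\Lambda\,dt=\sqrt{4\pi}\,\varphi_{\sqrt b}(Y)\,\varphi_s(Y+V)\,dY.$$

Gaussian integration by parts gives $\mathrm{Var}\,V=\mathbb E[\Delta^2/\tau^2+\chi]/\delta=2-b-s^2$. Hence $\int\mathbb E\Lambda\,dt=1$. More precisely, the weighted law of $(\mathbb G,Y)$ is obtained by taking $\mathbb G$, $Y\sim\mathsf N(0,b)$ and $Y'\sim\mathsf N(0,s^2)$ independent, and conditioning on $V+Y+Y'=0$. This sum has variance 2, so the conditional law of (8) is $\mathsf N(0,\mathsf v)$.

For bounded continuous $f\ge0$, Fatou's lemma now shows that the actual minimizer satisfies

$$\liminf\mathbb Ef\big(\sqrt n(\hat T_n-T_n^*)\big)\ge\int f\,d\mathsf N(0,\mathsf v).$$

This remains true if the expectation is restricted to the event in Proposition 3 and to $\|\hat g\|_\infty\le2\sqrt{\log n}$. Since the limit has mass 1, all the claims follow. □

To obtain (3), note that for the cost $\tau\partial_\tau T=\delta\rho\tau\xi_*$ and $\rho\partial_\rho T=\delta\rho\tau(b+\alpha^2(1-b))$. By (6), $\gamma_1=\delta b/2$ and $\gamma_2=\delta\rho\tau$, so $\tilde\psi=\mathsf M+\rho\tau\kappa$. Substituting $\mathbb E[\mathsf M\kappa]=-b\,\mathbb E\Delta^2$ and $\mathbb E\kappa^2=\delta(2-b-s^2)$ in (2) gives (3).

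## 3 Removing One Column

### 3.1 Setting

Fix $c\in(0,1/4]$ and $C$. Call the law of a random variable $a$ *regular* if

$$|a|\le n^{-c},\qquad|\mathbb Ea|+|\mathbb Ea^2-1/m|\le n^{-2-c},\qquad|\mathbb Ea^3|\le Cn^{-3/2},\qquad\mathbb Ea^4\le n^{-3/2-c}.$$

Mixtures and reflections of regular laws are regular. Fix regular laws $\mu_0,\mu_1$, and let $\mu_t=(1-t)\mu_0+t\mu_1$. Until the final proof, $A$ has independent regular entries, which outside at most one row have a common law $\mu_t$. All estimates are uniform over such matrices.

We take $h$ in (4) to be random and independent of $(A,w)$. Its entries are i.i.d. with density $K(t)=n^{10}K_0(n^{10}t)$, where $K_0$ is a smooth probability density supported in $[-1,1]$.

For every fixed $A$, the minimizer is then almost surely nondegenerate. It is unique because the optimal value is concave in $h$, hence almost everywhere differentiable. Uniqueness forces $A_S$ to have independent columns. For a given signed support, $r$ does not involve $h_{\bar S}$, so ties $|u_j|=\lambda$ off $S$ have probability zero.

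By duality, $r$ is the projection of $y$ onto $\{r:\|A^Tr+h\|_\infty\le\lambda\}$. It is therefore 1-Lipschitz in $w$. Its Jacobian $J$ is almost surely the orthogonal projection onto $\ker(A_S^T)$.

From here on $(\rho,\tau)=(\rho_n,\tau_n)$ and $b=\rho/\tau$. We parametrize the optimality condition of coordinate $j$ by

$$z_j(g)=\eta(x_{0j}+\tau g;\lambda/b)-x_{0j},\qquad u_j(g)=\rho g-bz_j(g),\qquad g\in\mathbb R.$$

The *state* of the problem is $\Xi=(g_1,\dots,g_n,r)$, where $g_j=z_j/\tau+u_j/\rho$. It determines the minimizer.

Let $L=(\log n)^{C_0}$ and $q_0=\lceil3/c\rceil$, with constants $C_0\ge1$ and $c_0>0$. The set $\mathcal T$ of *typical* states is defined by three conditions.

- (T1) $\|g\|_\infty\le L$ and $\|r\|_\infty\le L$.
- (T2) $\big|\|r\|_2^2-m\rho^2\big|\le L\sqrt n$. Also, for every monomial $f$ of degree at most $q_0$, the functions $f_j(g)=f(g,z_j(g),z_j'(g))$ satisfy $\big|\sum_j(f_j(g_j)-\mathbb Ef_j(Z))\big|\le L\sqrt n$.
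- (T3) $\sum_i(1-|\hat\mu_k(sr_i)|^2)\ge c_0\log^2n$ for $k=0,1$ and all $\log n\le|s|\le n^{11}$.

This set is invariant under changing the sign of any $r_i$.

The estimates below use the equations $H_{1,n}=H_{2,n}=0$ only up to $\tilde O(n^{-1/2})$. They therefore apply equally to the problem with one column deleted. Deleting a coordinate from a typical state leaves a typical state of that problem, with a larger $C_0$.

### 3.2 An exact formula

Fix $j$, let $\mathbf a$ be column $j$ of $A$, and write $z=z_j(g)$ and $u=u_j(g)$. The *cavity problem* is (4) with column $j$ and coordinate $j$ deleted, and with a noise vector $v$ in place of $w$. We write $\mathbb E^\circ$ for expectation over this problem when $v\sim\mathsf N(0,\sigma^2I_m)$. Under $\mathbb E^\circ$, the symbols $r$ and $J$ denote its residual and Jacobian. Put

$$\omega(\mathbf a)=\prod_{l=1}^m\frac{\varphi_\sigma(v_l+za_l)}{\varphi_\sigma(v_l)}.$$

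**Lemma 5.** *For fixed $\mathbf a$ and any integrable function $O$ of the full problem,*

$$\mathbb E[O\mid\mathbf a]=\mathbb E^\circ\int O\cdot\omega(\mathbf a)\,K(u-\langle\mathbf a,r\rangle)\,(u'+z'\mathbf a^TJ\mathbf a)\,dg.$$

*On the right, $O$ is evaluated at noise $w=v+z\mathbf a$ and at the state obtained by appending $g_j=g$ to the cavity state. The Jacobian of the full problem is $J$ if $z'=0$, and $J-J\mathbf a\mathbf a^TJ/\mathbf a^TJ\mathbf a$ otherwise.*

*Proof.* Consider the Lipschitz map

$$(v,g)\mapsto(w,h_j)=\big(v+z\mathbf a,\ u-\langle\mathbf a,r(v)\rangle\big).$$

By the optimality conditions, preimages of $(w,h_j)$ correspond to minimizers of the full problem. So almost surely there is exactly one preimage. The Jacobian determinant of the map is $u'+z'\mathbf a^TJ\mathbf a$, and the area formula gives the identity. The last statement is the usual update of a projection when one column is added. □

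Changes of variables based on the optimality conditions appear in [Zho14] and, with a random linear term, in [TPM+16]. What matters here is that the state on the right does not depend on $\mathbf a$.

Call $v$ *good* if $\|v\|_\infty\le2\log n$ and $\big|\|v\|_2^2-m\sigma^2\big|\le2\sqrt n\log n$. In the full problem, the event that $\Xi\in\mathcal T$ but $v=w-z_j\mathbf a$ is not good has negligible probability. Indeed, $z_j=\tilde O(1)$ on $\mathcal T$, Bernstein's inequality gives $\|\mathbf a\|_2\le2$ outside a negligible event, and $w$ is Gaussian. This remains true if one entry of $\mathbf a$ is fixed in $[-n^{-c},n^{-c}]$.

If $v$ is good and $\Xi\in\mathcal T$, then up to errors $\tilde O(n^{-1/2})$,

$$\frac{\|v\|_2^2}m=\sigma^2,\qquad\frac{\|r\|_2^2}m=\rho^2,\qquad\frac{\operatorname{tr}J}m=b,\qquad\frac{\langle v,r\rangle}m=b\sigma^2.\tag{9}$$

The third relation follows from (T2) and $H_{2,n}=0$. For the last, use $\langle v,r\rangle=\|r\|_2^2+\sum_{k\ne j}z_k(u_k-h_k)$, together with (T2) and

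$$\frac1m\sum_k\mathbb E[z_k(Z)u_k(Z)]=\rho\tau(1-b)-b(\tau^2-\sigma^2)=b\sigma^2-\rho^2.$$

### 3.3 Averaging over the column

For a polynomial $Q(\mathbf a)$, define

$$f_Q(t)=\mathbb E_{\mathbf a}\big[Q(\mathbf a)\,\omega(\mathbf a)\,K(t-\langle\mathbf a,r\rangle)\big],\qquad f_*(t)=\varphi_\rho(t+bz).$$

**Lemma 6.** *Suppose that $v$ is good and $\Xi\in\mathcal T$. Let $\mathbf a$ be column $j$, possibly with one entry set to zero. The following bounds hold uniformly in $t$, and also for each fixed derivative in $t$.*

*(a) If $Q$ has bounded degree and coefficients of size $n^{O(1)}$, then $f_Q=\tilde O(\mathbb E_{\mathbf a}[|Q|\omega])$, up to a negligible error.*

*(b) $f_1=f_*+\tilde O(n^{-1/2})$ and $f_{\mathbf a^TJ\mathbf a}=bf_*+\tilde O(n^{-1/2})$. Setting one entry to zero changes these two functions by $\tilde O(n^{-1})$.*

*(c) For $Q=(J\mathbf a)_i$ or $Q=(J\mathbf a)_i^2$, we have $f_Q=\tilde O(e_i)$, where $e_i=(1+|(Jr)_i|+|(Jv)_i|)/n$. Moreover $\max_ie_i=O(n^{-1/2})$ and $\sum_ie_i=O(1)$.*

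*Proof.* The Fourier transform of $f_Q$ at $s$ is $\hat K(s)\,\mathbb E[Q\prod_l\theta_l]$, where

$$\theta_l=\exp\Big(p_la_l-\frac{z^2a_l^2}{2\sigma^2}\Big),\qquad p_l=\mathrm isr_l-\frac{zv_l}{\sigma^2}.$$

For $|s|\le\log n$ we have $p_l=\tilde O(1)$. By regularity, up to errors $\tilde O(n^{-3/2})$,

$$\mathbb E\theta_l=1+\frac{p_l^2-z^2/\sigma^2}{2m},\qquad\mathbb E[a_l\theta_l]=\frac{p_l}m,\qquad\mathbb E[a_l^2\theta_l]=\frac1m.$$

By (9),

$$\prod_l\mathbb E\theta_l=\exp\big(-\rho^2s^2/2-\mathrm isbz+\tilde O(n^{-1/2})\big).$$

In particular $\mathbb E\omega=1+o(1)$. Under the normalized complex weights $\theta_l/\mathbb E\theta_l$, the entries have variances $1/m+\tilde O(n^{-3/2})$, and their mean vector is within $\tilde O(n^{-1})$ of $p/m$ in $\ell_2$. The weighted means of $\mathbf a^TJ\mathbf a$, $(J\mathbf a)_i$ and $(J\mathbf a)_i^2$ are therefore $b+\tilde O(n^{-1/2})$, $\tilde O(e_i)$ and $\tilde O(n^{-1})$. Setting one entry to zero changes these means and the product by $\tilde O(n^{-1})$.

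Since $\hat K(s)=1+\tilde O(n^{-10})$ in this range, all three claims follow by Fourier inversion once the other frequencies are shown to be negligible.

Let $\log n\le|s|\le n^{11}$, and expand $Q$ into monomials. Each monomial involves boundedly many entries. We have $|\theta_l|=1+o(1)$ uniformly, and $1-|\hat\mu(s)|^2=\mathbb E[1-\cos s(a-a')]$ for independent $a,a'\sim\mu$. So every other entry with law $\mu_t$ satisfies

$$|\mathbb E\theta_l|\le\mathbb E|\theta_l|\cdot\exp\big(-c'(1-|\hat\mu_k(sr_l)|^2)\big),$$

where $\mu_k$ is a component of $\mu_t$ with weight at least $1/2$. By (T3), the transform is at most $n^{O(1)}e^{-c''\log^2n}$. For $|s|>n^{11}$, use the rapid decay of $\hat K_0$. □

### 3.4 Dependence on one entry

A *row polynomial* is an expression $P=P_0(r,w)+JP_1(r,w)$ in three scalar variables, where $P_0,P_1$ are polynomials with bounded degrees and coefficients. It is *odd* if it changes sign under $(r,w)\mapsto(-r,-w)$. We write $P[i]=P(r_i,w_i,J_{ii})$.

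With $z=z_j(g)$, define $M_q^jP$ as the coefficient of $a^q$ in

$$\frac{\varphi_\sigma(w+az)}{\varphi_\sigma(w)}\,\frac{\varphi(g-ar/\rho)}{\varphi(g)}\Big\{\Big(1+\frac{a^2Jz'}\rho\Big)P_0(r,w+az)+JP_1(r,w+az)\Big\}.\tag{10}$$

This is a combination of row polynomials, with coefficients that are monomials of degree at most $q$ in $(g,z,z')$. The operator $M_q^j$ reverses parity when $q$ is odd. In $(M_q^jP)[i]$ we take $g=g_j$. Let $\bar M_qP$ be the row polynomial obtained by averaging $M_q^jP$ over $j\in[n]$ and $g\sim\mathsf N(0,1)$.

**Lemma 7.** *Let $F=F(\Xi)$ be measurable, of size $\tilde O(1)$, and zero outside $\mathcal T$. Let $P$ be a row polynomial. For $|a|\le n^{-c}$, the quantity $\mathbb E[FP[i]\mid A_{ij}=a]$ differs negligibly from a smooth function $\Psi_{ij}(a)$ with the following properties, for each fixed $q\geq0$.*

*(a) $\Psi_{ij}^{(q)}(a)=\tilde O(1)$. The same holds if $P[i]$ is multiplied by a fixed polynomial in $(r_l,w_l)$ with $l\ne i$.*

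*(b) $\Psi_{ij}^{(q)}(0)/q!=\mathbb E[F\,(M_q^jP)[i]]+\tilde O(n^{-1/2})$.*

*(c) For $P=1$ and $q=3$, the average over $i$ of the errors in (b) is $\tilde O(n^{-1}+n^{-1/2}\epsilon_j)$. Here $\epsilon_j$ is the maximum of*

$$\mathbb E^\circ\Big[\mathbb I(\text{the cavity state is typical})\,\Big|\frac1m\sum_iQ[i]\Big|\Big]$$

*over a fixed finite set of odd row polynomials $Q$.*

*Proof.* Define $\Psi_{ij}$ by inserting the indicator that $v$ is good, and apply Lemma 5. Let $\tilde{\mathbf a}$ be the column with its $i$-th entry set to zero. The determinant in Lemma 5 is

$$u'+z'\big(\tilde{\mathbf a}^TJ\tilde{\mathbf a}+2a(J\tilde{\mathbf a})_i+a^2J_{ii}\big).$$

Its product with the $(i,i)$ entry of the full Jacobian is

$$(u'+z'\tilde{\mathbf a}^TJ\tilde{\mathbf a})J_{ii}-z'(J\tilde{\mathbf a})_i^2.$$

Form the functions $f_Q$ from $\tilde{\mathbf a}$, and put $B=u'f_1+z'f_{\tilde{\mathbf a}^TJ\tilde{\mathbf a}}$. Then

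$$\begin{aligned}\Psi_{ij}(a)=\mathbb E^\circ\int&\mathbb I(v\text{ good})\,F\,\frac{\varphi_\sigma(v_i+az)}{\varphi_\sigma(v_i)}\\&\times\Big\{P_0\cdot\big(B+a^2z'J_{ii}f_1+2az'f_{(J\tilde{\mathbf a})_i}\big)+P_1\cdot\big(J_{ii}B-z'f_{(J\tilde{\mathbf a})_i^2}\big)\Big\}\,dg.\end{aligned}\tag{11}$$

Here $P_0,P_1$ are evaluated at $(r_i,v_i+az)$, while $B$ and the $f_Q$ are evaluated at $u-ar_i$. The factor $F$ does not depend on $a$, and it vanishes for $|g|>L$. Part (a) now follows from Lemma 6. An extra polynomial in $(r_l,v_l+za_l)$ is covered by Lemma 6(a).

For (b) and (c), discard the two terms containing $(J\tilde{\mathbf a})_i$, and replace $B,f_1$ by their versions for the intact column. This costs $\tilde O(e_i)$ in each derivative, and the new functions do not depend on $i$. Next replace them by $\rho f_*$ and $f_*$, using $u'+bz'=\rho$. Since $\rho f_*(u-ar_i)=\varphi(g-ar_i/\rho)$, we obtain

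$$\frac{\Psi_{ij}^{(q)}(0)}{q!}=\mathbb E^\circ\int\mathbb I(v\text{ good})\,F\,\Big\{\varphi(g)(M_q^jP)[i]+\sum_Q\varepsilon_Q\,Q[i]+\tilde O(e_i)\Big\}\,dg.\tag{12}$$

In (12), row polynomials are evaluated at $(r_i,v_i,J_{ii})$. The sum is over finitely many monomials, and the coefficients $\varepsilon_Q=\tilde O(n^{-1/2})$ do not depend on $i$. If $P$ is even or odd, the substitution $(a,r_i,v_i)\mapsto-(a,r_i,v_i)$ shows that these monomials have the parity of $M_q^jP$.

We now evaluate $\mathbb E[F(M_q^jP)[i]]$ in the same way, absorbing the monomials in $(g_j,z_j,z_j')$ into $F$. By (a), fixing $A_{ij}=0$ costs $\tilde O(n^{-1})$. Formula (12) at order zero then gives the same main term, with errors of the same form. Subtracting proves (b). Averaging the difference over $i$, and using $\sum_ie_i=O(1)$, proves (c). □

## 4 Proof of Theorems 1 and 2

Lemma 7 alone is not enough: summed over $mn$ entries, the terms of order three could be as large as $\sqrt n$. Two cancellations remove them.

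The first comes from the noise. Call a row polynomial a *divergence* if, for some polynomial $f(r,w)$, it equals

$$\mathcal Df=\frac{wf}{\sigma^2}-\partial_wf-J\partial_rf.$$

**Lemma 8.** *(a) If $P=1$ or $P$ is a divergence, then $\bar M_qP$ is a divergence for every $q\ge1$.*

*(b) If $P$ is a divergence, then $\mathbb E\big[\mathbb I_{\mathcal T}\,|\sum_iP[i]|\big]=\tilde O(\sqrt n)$.*

*Proof.* (a) If $P=1$, let $\Phi(r,w)=\int_{-\infty}^w\varphi_\sigma$. If $P=\mathcal Df$, let $\Phi=-\varphi_\sigma(w)f$. In both cases $\partial_w\Phi=\varphi_\sigma P_0$ and $\partial_r\Phi=\varphi_\sigma P_1$. Put

$$\Phi_a(r,w)=\int\varphi(g)\,\Phi\big(r,w+az_j(g+ar/\rho)\big)\,dg=\int\varphi(g-ar/\rho)\,\Phi\big(r,w+az_j(g)\big)\,dg.$$

Differentiating the first expression shows that $(\partial_w+J\partial_r)\Phi_a/\varphi_\sigma(w)$ is the Gaussian average of (10).

By the second expression, the coefficient of $a^q$ in $\Phi_a$ is $\varphi_\sigma(w)$ times a polynomial. When $P=1$, the one term in which $\Phi$ is not differentiated vanishes, because $\int\varphi^{(q)}=0$. So the Gaussian average of $M_q^jP$ is a divergence. Now average over $j$.

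(b) Let $P=\mathcal Df$. Modify $f$ outside $[-2L,2L]^2$ so that it and its gradient are $\tilde O(1)$. This changes the expectation negligibly. For fixed $A$ and $h$, the vector field $V_i(w)=f(r_i(w),w_i)$ is Lipschitz, and

$$\sum_iP[i]=\frac{\langle w,V\rangle}{\sigma^2}-\operatorname{div}V.$$

By the second-order Stein identity [BZ21], this has second moment $\mathbb E\|V\|_2^2/\sigma^2+\mathbb E\operatorname{tr}[(\nabla V)^2]=\tilde O(n)$. □

The second cancellation comes from a symmetry. Multiplying row $i$ of $A$ and $w_i$ by $-1$ changes the sign of $r_i$, and leaves $J_{ii}$ and the rest of the state unchanged. Our use of it is similar in spirit to the unmatched-index expansions of random matrix theory [SX22].

**Lemma 9.** *Let all entries of $A$ have law $\mu_t$, and let $P$ be an odd row polynomial.*

*(a) $\mathbb E\big[\mathbb I_{\mathcal T}\,|m^{-1}\sum_iP[i]|\big]=\tilde O(n^{-1/4})$.*

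*(b) Suppose also that $P$ is a divergence. Let $|F(\Xi)|\le\mathbb I_{\mathcal T}$, with $F$ even in each $r_i$. Then $\sum_i\mathbb E[FP[i]]=\tilde O(n^{1/2-c})$.*

*Proof.* (a) Subtract the odd divergence $\mathcal Df$ with $f=-\int_0^rP_1(r',w)\,dr'$. By Lemma 8(b), we may thus assume that $P$ does not involve $J$.

For $i\ne l$, reflecting the law of row $i$ changes the sign of $\mathbb E[\mathbb I_{\mathcal T}P[i]P[l]]$. By Lemma 7(a), Taylor's formula and regularity, reflecting the law of one entry of that row changes this expectation by $\tilde O(n^{-3/2})$. The expectation is therefore $\tilde O(n^{-1/2})$. The claim follows from the Cauchy–Schwarz inequality.

(b) Let $\mu_t^-$ be the reflection of $\mu_t$, and let $m_3=O(n^{-3/2})$ be the third moment of $\mu_t$. Write $\mathbb E_s$ for expectation when the entries of row $i$ are i.i.d. with law $(1-s)\mu_t+s\mu_t^-$. By the symmetry, $\mathbb E_1[FP[i]]=-\mathbb E_0[FP[i]]$.

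Differentiate in $s$, expand each entry to order three, and use Lemma 7(a,b). This gives

$$\mathbb E[FP[i]]=m_3\int_0^1\sum_j\mathbb E_s\big[F(M_3^jP)[i]\big]\,ds+\tilde O(n^{-1/2-c}).$$

By (T2), replacing $\sum_jM_3^jP$ by $n\bar M_3P$ costs $\tilde O(n^{-1})$. Replacing $\mathbb E_s$ by $\mathbb E_0$, one entry at a time as in (a), also costs $\tilde O(n^{-1})$. Hence

$$\sum_i\mathbb E[FP[i]]=nm_3\,\mathbb E\Big[F\sum_i(\bar M_3P)[i]\Big]+\tilde O(n^{1/2-c}).$$

By Lemma 8, the first term on the right is $\tilde O(1)$. □

**Proposition 10.** *Let $|F(\Xi)|\le\mathbb I_{\mathcal T}$, with $F$ even in each $r_i$. The expectations of $F$ under i.i.d. entries with laws $\mu_0$ and $\mu_1$ differ by $\tilde O(n^{-c})$, uniformly in $F$.*

*Proof.* Let all entries have law $\mu_t$, and put $d_q=\int a^q\,d(\mu_1-\mu_0)$. Apply Lemma 7 with $P=1$. By regularity and Taylor's formula,

$$\frac d{dt}\mathbb EF=\sum_{i,j}\int\mathbb E[F\mid A_{ij}=a]\,(\mu_1-\mu_0)(da)=\sum_{q=3}^{q_0}d_q\sum_{i,j}\frac{\Psi_{ij}^{(q)}(0)}{q!}+\tilde O(n^{-c}).$$

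For $q\ge4$ we have $d_q=O(n^{-3/2-c})$. By Lemma 7(b), (T2) and Lemma 8,

$$\sum_{i,j}\frac{\Psi_{ij}^{(q)}(0)}{q!}=n\,\mathbb E\Big[F\sum_i(\bar M_q1)[i]\Big]+\tilde O(n^{3/2})=\tilde O(n^{3/2}).$$

These orders contribute $\tilde O(n^{-c})$.

For $q=3$ we have $d_3=O(n^{-3/2})$. Lemma 9(a), applied to the cavity problem, gives $\epsilon_j=\tilde O(n^{-1/4})$. So by Lemma 7(c),

$$\sum_{i,j}\frac{\Psi_{ij}^{(3)}(0)}6=\mathbb E\Big[F\sum_{i,j}(M_3^j1)[i]\Big]+\tilde O(n^{5/4}).$$

On $\mathcal T$, the difference $\sum_jM_3^j1-n\bar M_31$ is a combination of odd row polynomials, with coefficients $\tilde O(\sqrt n)$ that do not depend on $i$. By Lemma 9(a), it contributes $\tilde O(n^{5/4})$.

Finally, $\bar M_31$ is an odd divergence. By Lemma 9(b), the remaining term is $\tilde O(n^{3/2-c})$. Multiplying by $d_3$ and integrating over $t$ completes the proof. □

It remains to remove the linear term. We mark the solution of (4) by a superscript $h$.

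**Lemma 11.** *Let all entries of $A$ have law $\mu_t$, and suppose that $\mathbb P(\Xi\in\mathcal T)\to1$. Then (1) has a unique minimizer with probability tending to 1. The laws of $(\hat x,\|y-A\hat x\|_2)$ and $(x^h,\|r^h\|_2)$ are $o(1)$ apart in total variation.*

*Proof.* We first show that, with probability tending to 1, the solution of (4) has the following properties.

1. $|x_j^h|\ge\tau n^{-2}$ on $S$, and $|u_j^h|\le\lambda-\rho n^{-2}$ off $S$.
2. The matrix $N=(A_S^TA_S)^{-1}$ has trace at most $4n/b$.
3. $\|Jy\|_2\ge1$, $\|r^h\|_2\le n$ and $\|w\|_2\le n$.

By Lemmas 5 and 6(b), $g_j$ has a bounded density on the event that $\Xi\in\mathcal T$ and $v$ is good. A union bound over $j$ gives property 1.

For $j\in S$, we have $N_{jj}^{-1}=\|J\mathbf a\|_2^2$, where $J$ is the cavity Jacobian. Under the product law tilted by $\omega$, the function $\|J\mathbf a\|_2$ has second moment $b+o(1)$, by the proof of Lemma 6. It is a convex 1-Lipschitz function of independent variables bounded by $n^{-c}$. By Talagrand's convex concentration inequality, the event $\|J\mathbf a\|_2^2\le b/4$ has tilted probability $O(\exp(-c'n^{2c}))$. Since $K=O(n^{10})$, Lemma 5 and a union bound give property 2.

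On $\mathcal T$, the full Jacobian $J$ has rank at least $bm/2$. For fixed $A$ and a fixed $S$ with this property, $\mathbb P(\|Jy\|_2<1)\le\exp(-c'n\log n)$, by the volume of the unit ball. A union bound over $S$ gives the first part of property 3. The other two parts are clear.

Now fix $A$ and $h$, and let $\Omega$ be the set of $y$ for which the solution of (4) is nondegenerate and has properties 1–3. On the part of $\Omega$ with support $S$ and sign vector $s$,

$$x_S^h=N(A_S^Ty-\lambda s+h_S),\qquad r^h=Jy+A_SN(\lambda s-h_S).$$

Let $\varepsilon=\|A_SN(\lambda s-h_S)\|_2^2-\|\lambda A_SNs\|_2^2$, which is $O(n^{-8})$. Define

$$y'=(I-J)y+A_SNh_S+\big(1+\varepsilon/\|Jy\|_2^2\big)^{1/2}Jy.$$

Then $\|y'-y\|_2=O(n^{-8})$. The residual $r'=y'-Ax^h$ satisfies $A_S^Tr'=\lambda s$ and $\|r'\|_2=\|r^h\|_2$. By property 1, $\|A_{\bar S}^Tr'\|_\infty<\lambda$. Thus $x^h$ is the unique minimizer of (1) for the data $y'$.

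In particular $y'$ determines $(S,s)$, so the map $y\mapsto y'$ is injective on $\Omega$. Its Jacobian determinant is $1+o(1)$, and so is the ratio of the Gaussian densities at $y'$ and $y$, uniformly. For every Borel set $E$, we conclude that

$$\mathbb P\big(\hat x\text{ is unique},\ (\hat x,\|y-A\hat x\|_2)\in E\big)\ge(1-o(1))\,\mathbb P\big(y\in\Omega,\ (x^h,\|r^h\|_2)\in E\big).$$

Since $\mathbb P(y\in\Omega)\to1$, the lemma follows. □

*Proof of Theorem 1.* Under (A2), the entry law is regular after decreasing $c$. Under (A1), choose $c\le1/4$ with $p/2-cp\ge2+2c$, and replace the entries of absolute value larger than $n^{-c}$ by zero. The new law is regular for large $n$, and the matrix is unchanged with probability $1-O(n^{-2c})$. Truncate $G$ in the same way. Let $\mu_1$ and $\mu_0$ be the resulting laws for $A$ and $G$.

We claim that $\mathbb P(\Xi\in\mathcal T)\to1$ under $\mu_0$, if $c_0$ is small. It suffices to check this for $G$, conditionally on $h$. Proposition 4 gives (T2) and the bound on $g$ in (T1).

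By rotation invariance, $r=\varrho\gamma$ with $\gamma\sim\mathsf N(0,I_m)$ and $\varrho\to\rho_*$ in probability. This gives the bound on $r$ in (T1). For fixed $s$, the variables $1-|\hat\mu_k(s\gamma_i)|^2$ are i.i.d. in $[0,1]$. With $a,a'\sim\mu_k$ independent, their sum has mean

$$m\,\mathbb E\big[1-e^{-s^2(a-a')^2/2}\big].$$

This increases with $|s|$. By regularity, it is at least $c'\log^2n$ when $|s|\ge(\rho_*/2)\log n$. Chernoff's bound and a net of mesh $n^{-2}$ in $|s|\le n^{12}$ give (T3). The claim is proved.

Proposition 10 with $F=\mathbb I_{\mathcal T}$ now shows that $\mathbb P(\Xi\in\mathcal T)\to1$ under $\mu_1$ too. Applied to $F=\mathbb I_{\mathcal T}\,\mathbb I((x^h,\|r^h\|_2)\in E)$, it shows that the two laws of $(x^h,\|r^h\|_2)$ are $o(1)$ apart in total variation. Lemma 11 transfers this to (1) and gives uniqueness. The cost is a function of the minimizer and the norm of the residual, so the theorem follows. □

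*Proof of Theorem 2.* The statistic $\hat T_n$ is a function of $(\hat x(A),\mathrm{OPT}(A))$. Combine Theorem 1 with Proposition 4 for $h=0$. □

## 5 Discussion

The arguments of [KM11, MN17, Ngu17, HS23] apply Lindeberg's method to an optimal value. They need either a constraint on the minimizer or an a priori bound on it under the non-Gaussian matrix. In [Ngu17] such a bound comes from an extension of Kashin's theorem, which requires $\delta\ne1$.

Here Lindeberg's method is applied to the law of the minimizer. The function $F$ is never differentiated, so it can contain the indicator of every property of the state that the proof needs. These properties then have to be verified only for $G$. This is also why the kinks of the $\ell_1$ norm, the case $\delta=1$, and discontinuous statistics such as the support need no separate treatment.

Gaussian noise is used in Lemmas 5 and 8 and in the explicit density of Section 2. The theorems therefore do not contain the results of [Ngu17] for deterministic noise. Some smoothing is natural for a statement in total variation: with a deterministic $w$ and a sign matrix, $\hat x(A)$ takes only finitely many values. We have not treated other noise distributions, or the limit $\lambda\to0$.

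We also do not claim that (A1) is optimal. Condition (A2) suggests that a bounded moment of order $p>3$ should suffice. Proving this would require a version of Lemma 7 for the few entries of size comparable to 1 or larger.
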